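\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof and a Correction of the\\ Uniqueness Theorem for Data Cohesion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data cohesion measures relative proximity through comparisons within triplets of
points. A theorem of Moore describes it as the only function for which (i) the
weighted average is one-half and (ii) an outlier has influence proportional to its
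mass. In this work, we give a short proof of the implication argued there, that a
function with these properties must equal cohesion. The proof also shows that the
existence half of the theorem is false: with (ii) as originally defined, no function
has both properties on a space of three or more points. We conclude by correcting
(ii) and proving, just as briefly, both existence and uniqueness.
\end{abstract}

\section{Introduction}

Data cohesion was introduced by Berenhaut, Moore and Melvin \cite{bmm} as a way to
find community structure from dissimilarity comparisons alone. Moore \cite{moore}
extended it to weighted points and proposed an axiomatic description. The main result
of that paper, Theorem~7.4, states that cohesion is the unique function such that
(i) its weighted average is $1/2$ and (ii) the influence of an outlier is proportional
to its mass. This statement makes two claims:
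\begin{itemize}
\item[(U)] any function with properties (i) and (ii) is equal to cohesion;
\item[(E)] cohesion has properties (i) and (ii).
\end{itemize}
The proof in \cite{moore}, which is the only one we know of, addresses (U). It expands
the unknown function with undetermined coefficients, varies the masses to compare these
coefficients, rules out two of three candidate symmetries, and solves for the
coefficients using the third.

In this work, we prove (U) without any of these steps. Deleting points from the
farthest inward, we find that the function is given by the formula for cohesion with
each local set replaced by a ball inside it. The function is therefore at least as
large as cohesion. Since the two have the same average, they are equal. The argument
takes place in one fixed space and never varies the masses.

The same comparison shows that \emph{claim (E) is false}. On every space with at least
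three points, (i) and (ii) are incompatible, so that (U) holds there vacuously. The
theorem as printed thus cannot be proved in full. We prove its true half, disprove the
other, and then establish both halves for a corrected form of (ii).

Several ingredients come from earlier work. The average value of cohesion was computed
in \cite{bmm}; see also \cite[Theorem~4]{bfl} and \cite[Proposition~5.2]{moore}.
Deleting points in order of distance, and splitting the function into one term for each
opposing point, are both ideas from Moore's proof. The obstruction to (E) is that a new
point can enlarge existing local sets, an effect which also produces a correction term
in the update formula of Foley and Lee \cite{fl}. We are not aware of an earlier
observation that it contradicts (E). All facts that we use are proved below.

In Section~\ref{sec:background} we recall cohesion and compute its average. In
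Section~\ref{sec:unique} we prove (U). In Section~\ref{sec:exist} we disprove (E) and
show by example that narrowing the notion of an outlier is not enough to repair it. The
corrected characterization is in Section~\ref{sec:local}.

\section{Background and Notation}\label{sec:background}

We fix a dissimilarity space $(\X,d,p)$ in the sense of \cite{moore}. Thus $\X$ is
finite and nonempty, and $d:\X^2\to[0,\infty)$ is symmetric with $d(x,x)<d(x,y)$ for
$y\ne x$. There are no ties: $d(x,y)=d(x,z)$ only when $y=z$. The probability mass
function $p$ is positive, as it must be if the definition of cohesion is to avoid
division by zero. Write $m(S)=\sum_{x\in S}p_x$. Each nonempty $S\subseteq\X$ is a
dissimilarity space in its own right, a \emph{subspace}, with masses $p_x/m(S)$.

For distinct $x,y\in\X$, the \emph{local set} and the \emph{ball} are
\[
\U_{x,y}=\{u\in\X:\min\{d(x,u),d(y,u)\}<d(x,y)\},\qquad
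\B_{x,y}=\{u\in\X: d(x,u)\le d(x,y)\}.
\]
Both contain $x$ and $y$. As $y$ is the only point at dissimilarity exactly $d(x,y)$
from $x$, we have
\begin{equation}\label{eq:inclusion}
\B_{x,y}\subseteq\U_{x,y}=\U_{y,x}.
\end{equation}
With $\one(\cdot)$ denoting an indicator, we record whether $w$ supports $x$ against
$y$ by
\[
T(x,w,y)=\one\big(w\in\U_{x,y}\text{ and }d(w,x)<d(w,y)\big)
=\one\big(d(x,w)<\min\{d(x,y),d(w,y)\}\big).
\]
The \emph{cohesion function} of a subspace $S$ is
\begin{equation}\label{eq:cohesion}
C_S(x,w)=\frac12\one(w=x)+\sum_{y\in S\setminus\{x\}}
T(x,w,y)\,\frac{p_y}{m(\U_{x,y}\cap S)},\qquad x,w\in S.
\end{equation}
This is \cite[Definition~5.1]{moore}, with the term $y=x$ evaluated and written first.
The \emph{weighted average} of a function $h:S^2\to\mathbb{R}$ is
$\sum_{x,w\in S}h(x,w)p_xp_w/m(S)^2$.

\begin{lemma}\label{lem:average}
Cohesion has weighted average $1/2$ on every subspace $S$. Consequently, if
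$h\ge C_S$ pointwise and $h$ has weighted average $1/2$, then $h=C_S$.
\end{lemma}

\begin{proof}
We may take $S=\X$. Since there are no ties,
$T(x,w,y)+T(y,w,x)=\one(w\in\U_{x,y})$. Grouping terms by unordered pairs $\{x,y\}$
of distinct points gives
\[
\sum_{x,w}C_\X(x,w)p_xp_w
=\frac12\sum_xp_x^2+\sum_{\{x,y\}}\frac{p_xp_y}{m(\U_{x,y})}\sum_{w\in\U_{x,y}}p_w
=\frac12\Big(\sum_xp_x\Big)^2=\frac12.
\]
For the second claim, $h-C_S$ is nonnegative with average zero, and all weights are
positive.
\end{proof}

\section{Deleting Outliers and a Short Proof of Uniqueness}\label{sec:unique}

Property (ii) compares a space with its subspaces. We therefore consider families
$g=(g_S)$ of functions $g_S:S^2\to\mathbb{R}$, one for each subspace $S$ of $\X$. The
following are the conditions of \cite[Definition~7.3 and Theorem~7.4]{moore}.

\begin{definition}\label{def:axioms}
Distinct points $x,z\in S$ are \emph{mutually outlying in $S$} if
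$d(x,z)>\min\{d(x,y),d(y,z)\}$ for all $y\in S$, that is, if $S\subseteq\U_{x,z}$.
The two properties of a family $g$ are:
\begin{itemize}
\item[(i)] each $g_S$ has weighted average $1/2$;
\item[(ii)] whenever $x,z$ are mutually outlying in $S$, we have $g_S(x,z)=0$ and
\[
g_S(x,w)=g_{S\setminus\{z\}}(x,w)+\frac{p_z}{m(S)}\one\big(d(w,x)<d(w,z)\big)
\quad\text{for all } w\in S\setminus\{z\}.
\]
\end{itemize}
\end{definition}

The proof in \cite{moore} assumes these properties for every space and every mass
function. We need them only on the subspaces of the given space.

\begin{theorem}\label{thm:unique}
If $g$ has properties \textup{(i)} and \textup{(ii)}, then $g_\X=C_\X$.
\end{theorem}

\begin{proof}
Fix $x,w\in\X$, and delete the points of $\X$ one at a time, farthest from $x$ first,
until $w$ is the farthest point left. When $y$ is about to be deleted, the remaining
set is $\B_{x,y}$, in which $x$ and $y$ are mutually outlying by \eqref{eq:inclusion}.
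By (ii), deleting $y$ lowers the value at $(x,w)$ by $T(x,w,y)p_y/m(\B_{x,y})$. The
value at the end is $g_{\B_{x,w}}(x,w)=0$ by (ii) if $w\ne x$, and is
$g_{\{x\}}(x,x)=1/2$ by (i) if $w=x$. Each undeleted $y\ne x$ has
$d(x,y)\le d(x,w)$ and hence $T(x,w,y)=0$. Therefore
\begin{equation}\label{eq:balls}
g_\X(x,w)=\frac12\one(w=x)+\sum_{y\ne x}T(x,w,y)\,\frac{p_y}{m(\B_{x,y})}.
\end{equation}
Comparing with \eqref{eq:cohesion}, the inclusion \eqref{eq:inclusion} gives
$g_\X\ge C_\X$. By (i) and Lemma~\ref{lem:average}, $g_\X=C_\X$.
\end{proof}

\section{The Failure of Existence}\label{sec:exist}

Equality between \eqref{eq:cohesion} and \eqref{eq:balls} requires each ball to fill
its local set. In this section, we see that this is impossible once there are three
points.

\begin{proposition}\label{prop:none}
A family with properties \textup{(i)} and \textup{(ii)} exists if and only if
$|\X|\le2$. In particular, cohesion fails \textup{(ii)} whenever $|\X|\ge3$.
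\end{proposition}

\begin{proof}
Cohesion has property (i) by Lemma~\ref{lem:average}. If $\X$ is a single point, (ii)
is empty. If $\X=\{x,z\}$, then $C_\X(x,z)=0$ and $C_\X(x,x)=\frac12+p_z$, and likewise
with $x,z$ exchanged, so (ii) holds.

Now let $|\X|\ge3$. Any three points can be labeled so that $d(y,z)<d(x,y)<d(x,z)$, and
then $z\in\U_{x,y}\setminus\B_{x,y}$. Suppose $g$ has both properties, and compare
\eqref{eq:balls} with \eqref{eq:cohesion} at $w=x$. No term of \eqref{eq:balls} is
smaller than its counterpart, and the term of $y$ is strictly larger, since
$T(x,x,y)=1$. Hence $g_\X(x,x)>C_\X(x,x)$, contradicting Theorem~\ref{thm:unique}.
\end{proof}

The failure can be checked directly on a space that appears in \cite{moore}.

\begin{example}\label{ex:three}
As in \cite[Example~5.8]{moore}, let $\X=\{x_1,x_2,x_3\}$ have masses $0.2$, $0.3$,
$0.5$, with $d(x_1,x_2)<d(x_1,x_3)<d(x_2,x_3)$. The point $x_3$ is mutually outlying
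with each of the other two. Thus $C_\X(x_3,x_3)=\frac12+0.2+0.3=1$, in agreement with
the value given there. However, deleting $x_2$ and then $x_1$, properties (i) and (ii)
require
\[
g_\X(x_3,x_3)=\frac3{10}+\frac27+\frac12=\frac{38}{35},
\]
while deleting $x_1$ and then $x_2$, they require
\[
g_\X(x_3,x_3)=\frac15+\frac38+\frac12=\frac{43}{40}.
\]
These values differ from each other and from $1$.
\end{example}

If (i) and (ii) are imposed on all spaces at once, this one example already makes them
contradictory. That form of (U) is therefore true under any convention for points of
mass zero.

Property (ii) is verified in \cite[Example~7.1]{moore} when the dissimilarities from
$z$ to the other points exceed all dissimilarities among those points. That calculation
is correct, because such a $z$ lies in no local set of two other points. A point that
is merely mutually outlying with $x$ may lie in some other $\U_{x,y}$, and deleting it
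then changes a denominator in \eqref{eq:cohesion}. One might hope to keep only the
instances of (ii) that cohesion satisfies, but uniqueness is then lost.

\begin{example}\label{ex:four}
Let $\X=\{0,1,10,12\}\subseteq\mathbb{R}$ with uniform masses. Two points are mutually
outlying in $\X$ exactly when one is in $\{0,1\}$ and the other is in $\{10,12\}$. For
any such $x$ and $z$,
\[
C_\X(x,x)=\frac32,\qquad C_{\X\setminus\{z\}}(x,x)+p_z=\frac43+\frac14=\frac{19}{12}.
\]
So cohesion fails every instance of (ii) that involves a diagonal value of $C_\X$. Add
any real $t$ to $C_\X(0,0)$, subtract it from $C_\X(1,1)$, and leave all other values
on $\X$ and its subspaces unchanged. The resulting family has property (i) and
satisfies every instance of (ii) that cohesion does.
\end{example}

\section{Local Influence and a Corrected Characterization}\label{sec:local}

Property (ii) combines two requirements: an outlier contributes its own mass, and it
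does not disturb the contribution of any other point $y$. We keep the first. We impose
the second precisely when $z$ is the outlier of the triplet $x,y,z$, meaning that
$d(x,y)<\min\{d(x,z),d(y,z)\}$. With the convention $\U_{x,x}=\{x\}$, this says that
$z\notin\U_{x,y}$.

\begin{definition}\label{def:local}
A family $g$ has property (ii$'$) if it can be written as a sum of real
\emph{influences}, $g_S(x,w)=\sum_{y\in S}I_S(x,w,y)$, such that in every subspace $S$:
\begin{itemize}
\item[(a)] if $x,z$ are mutually outlying in $S$, then for all $w\in S$,
\[
I_S(x,w,z)=\frac{p_z}{m(S)}\one\big(d(w,x)<d(w,z)\big);
\]
\item[(b)] if $x,y,z\in S$ and $z\notin\U_{x,y}$, then $I_S(x,z,y)=0$ and
$I_S(x,w,y)=I_{S\setminus\{z\}}(x,w,y)$ for all $w\in S\setminus\{z\}$.
\end{itemize}
\end{definition}

These are the termwise rules that appear in Moore's proof, except that (b) is applied
there to points $z$ mutually outlying with $x$. Rule (b) is also analogous to the
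``null player out'' property for cooperative games \cite{dh}. For an outlier $z$ as in
\cite[Example~7.1]{moore}, rule (b) applies to all $x,y\ne z$, and summing over $y$
recovers the equations in (ii). We can now prove the corrected theorem.

\begin{theorem}\label{thm:corrected}
Cohesion is the unique family with properties \textup{(i)} and \textup{(ii$'$)}. It
remains unique if the equality in \textup{(a)} is relaxed to $\ge$.
\end{theorem}

\begin{proof}
Cohesion has property (i) by Lemma~\ref{lem:average}. For (ii$'$), let $I_S(x,w,y)$ be
the term of $y$ in \eqref{eq:cohesion}, with $I_S(x,w,x)=\frac12\one(w=x)$. If
$S\subseteq\U_{x,z}$, the term of $z$ has denominator $m(S)$ and
$T(x,w,z)=\one(d(w,x)<d(w,z))$, which is (a). If $z\notin\U_{x,y}$, the term of $y$
vanishes at $w=z$, and deleting $z$ does not change $\U_{x,y}\cap S$, which gives (b).

Conversely, suppose $g$ satisfies (i), (b) and the relaxed form of (a). Fix
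$x,w,y\in\X$ and put $U=\U_{x,y}$. If $w\notin U$, then $I_\X(x,w,y)=0$ by (b). If
$w\in U$, we use (b) to delete the points outside $U$ one at a time, obtaining
$I_\X(x,w,y)=I_U(x,w,y)$. For $y=x$, this is $g_{\{x\}}(x,x)=1/2$ by (i). For $y\ne x$,
the points $x,y$ are mutually outlying in $U$, so by (a) it is at least
$T(x,w,y)p_y/m(U)$. Summing over $y$ gives $g_\X\ge C_\X$, and
Lemma~\ref{lem:average} gives equality. The same argument applies with any subspace in
place of $\X$.
\end{proof}

\begin{remark}
The relaxed form of Theorem~\ref{thm:corrected} contains (U). Indeed, given (i) and
(ii), formula \eqref{eq:balls} applied to each subspace writes $g_S$ as a sum of the
influences $\frac12\one(w=x)$ for $y=x$ and $T(x,w,y)p_y/m(\B_{x,y}\cap S)$ for
$y\ne x$. These satisfy (b) by \eqref{eq:inclusion}, and they satisfy the relaxed form
of (a) because $m(\B_{x,y}\cap S)\le m(S)$. The conclusion of \cite[Theorem~7.4]{moore}
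thus follows from weaker hypotheses, which cohesion satisfies on every space.
\end{remark}

\section{Future Directions}

Cohesion is also defined for weighted or uncertain responses to triplet comparisons
\cite{bfl,moore}. There a point may belong to a local set only in part, and so cannot
simply be kept or deleted. It would be interesting to find a version of rule (b) that
characterizes cohesion in that setting.

\end{document}
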